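# Solving Markov Decision Processes and Linear Programs in Cube-Root Storage

Claude

*Autonomous unpublished manuscript*

A deterministic procedure is given for solving discounted Markov decision processes (MDPs) with in-core storage that grows as the cube root of the number of state-action pairs. The data are read-only and may be reread. Suppose there are $N$ states, $K$ actions, costs in $[0,1]$ and $L$-bit rational data, with $L$ at least of order $\log NK$. Then values and a policy accurate to $2^{-L}$ are found with $O((NK)^{1/3}L\log^2(NKL))$ bits, whatever the transition structure. The same bound, with $NK$ replaced by the number of rows and columns, holds for linear programs and monotone linear complementarity problems that have $L$-bit data and a primal-dual solution of norm at most $2^L$. Interior point methods yield square-root bounds. The result concerns storage only; the procedure does not run in polynomial time.

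---

HOW MUCH in-core storage does it take to solve a Markov decision process? Mendelssohn [1982] singled out storage as the obstacle to large applications, and proposed iterative aggregation of the linear programming (LP) formulation to reduce it. His procedure avoids holding the transition matrix in core, as do the method of Schweitzer et al. [1985] and recent sampling methods (Jin et al. [2024]). All of these still keep at least one number per state. Multipass methods for LPs and network flows likewise keep at least one number per variable or node (Assadi et al. [2019], van den Brand et al. [2026]).

Less storage suffices if numbers are recomputed whenever they are needed. A calculation made up of $T$ rounds of linear algebra can be carried out in storage $T$, up to logarithmic factors (Borodin [1977]). Let $m$ be the number of rows and columns of an LP, and disregard for the moment logarithmic factors and the number of digits required. Successive approximations then gives storage $1/(1-\beta)$ for an MDP with discount factor $\beta$. Interior point methods give $m^{1/2}$ for LPs and monotone complementarity problems (Renegar [1988], Kojima et al. [1989]). For LPs, the method of Lee and Sidford [2014] replaces $m$ by the rank of the constraint matrix, which is $N$ for an MDP. The general simulation of time by square-root storage (Williams [2025]) would give no better than $m^{1/2}$ even if applied to a linear time algorithm. No general bound below the square root appears to have been known.

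The main result of this paper (Theorem 2.2) is that $O(m^{1/3}L\log^2(mL))$ bits suffice. Here $L$ bounds the length of the data entries, the logarithm of the norm of a primal-dual solution, and the number of digits of accuracy. For MDPs the norm bound is automatic, and the discount factor enters only through its length in bits. The result improves on all the MDP bounds above when $K\ll N^{1/2}$ and $1/(1-\beta)\gg(NK)^{1/3}$.

The procedure keeps an upper bound on each variable and on its complementary slack. In every stage it halves one bound in each pair. The key step is to show that, for *any* $b$ pairs, $O((m/b)^{1/2})$ rounds of linear algebra make a correct choice for three quarters of them. A combinatorial argument then shows that lists containing $O(b\log m)$ indices in all suffice to make a correct choice for *every* pair. The lists are held in core, and everything else is recomputed. Taking $b$ near $m^{1/3}$ balances the two requirements.

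Several ingredients are borrowed. The inner iteration is Peaceman-Rachford splitting (Lions and Mercier [1979]), and splitting has been combined with a barrier by Lin et al. [2021]. Repeated halving of bounds on variables appears in Chubanov [2015]. A cube root arises from a related balance, between iterations and exceptional arcs, in the flow algorithm of Christiano et al. [2011]. The combinatorial argument adapts ideas of Ko [1983], Freund [1995], and Moran and Yehudayoff [2016]. What is believed to be new is the choice of weights that gives $(m/b)^{1/2}$ rounds, and its use to bound storage.

The price is time. Both the recomputation and the search for the lists may take time exponential in the storage, and no claim of practical efficiency is made.

## 1. THE MODEL

An MDP has states $i=1,\dots,N$, actions $k=1,\dots,K$, transition probabilities $p(i,j{:}k)$, costs $0\le c(i,k)\le1$ and a discount factor $0\le\beta<1$. Its minimal expected discounted costs $\bar v$ solve the LP (d'Epenoux [1963])

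$$\text{Maximize } \alpha\cdot v\quad\text{s.t. } Av\le c,\quad v\ge0, \tag{1.1}$$

where $\alpha$ is the vector of ones and $(Av)(i,k)=v(i)-\beta\sum_jp(i,j{:}k)v(j)$.

It is convenient to treat a more general problem. Call an $m\times m$ matrix $M$ *monotone* if $x\cdot Mx\ge0$ for all $x$; symmetry is not required. The linear complementarity problem is to find $x$ such that

$$x\ge0,\qquad y=Mx+q\ge0,\qquad x\cdot y=0. \tag{1.2}$$

Call $x$ an *$\epsilon$-solution* if every entry of $x$ and $y$ is at least $-\epsilon$ and $x\cdot y\le\epsilon$. For arbitrary $A,\alpha,c$, the optimality conditions of (1.1) have the form (1.2) with a skew-symmetric $M$. If $u$ denotes the dual variables, then

$$x=(v,u),\qquad y=(A^{T}u-\alpha,\ c-Av),\qquad x\cdot y=c\cdot u-\alpha\cdot v. \tag{1.3}$$

An *$L$-bit number* is a ratio of integers of absolute value at most $2^L$. Norms without a subscript are Euclidean. The following is assumed of (1.2).

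**Assumption A.** The matrix $M$ is monotone. An integer $L\ge\log_2(2m)$ is given such that the entries of $M$ and $q$ are $L$-bit numbers and (1.2) has a solution $(x^\circ,y^\circ)$ with $\|x^\circ\|\le2^L$.

The data are on a read-only medium and the answer is written to a write-only medium. *Storage* is the total number of all other bits used, that is, the work space of a Turing machine. There is no external scratch space.

Two standard results are used.

(F1) If $x\cdot Mx>0$ for all $x\neq0$, then (1.2) has a unique solution (Cottle et al. [1992]).

(F2) The following can be computed exactly in storage $O(\log^2\ell)$, where $\ell$ is the length of the input: sums and products of lists of rational numbers, quotients, comparisons, rounding, and the solution of a nonsingular rational linear system (Borodin [1977], Cook [1985]).

Put $\Gamma=2^L$ and $\mu=\Gamma^{-6}$. By (F1), problem (1.2) with $M$ replaced by $M+\mu I$ has a unique solution $(x^*,y^*)$. Complementarity gives $(x^*-x^\circ)\cdot(y^*-y^\circ)\le0$. Since $y^*-y^\circ=M(x^*-x^\circ)+\mu x^*$, monotonicity then gives $(x^*-x^\circ)\cdot x^*\le0$. Also $\|M\|$, $\|M+\mu I\|$ and $\|q\|$ are at most $\Gamma^2$. Hence

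$$\|x^*\|\le\|x^\circ\|\le\Gamma,\qquad \|y^*\|\le\Gamma^4,\qquad\|y^\circ\|\le\Gamma^4. \tag{1.4}$$

## 2. THE ALGORITHM AND ITS PROPERTIES

Products and quotients of vectors are taken entry by entry, and $a^+=\max(a,0)$.

The basic operation is a *run* on a monotone problem $(\hat M,\hat q)$. It is specified by weights $\lambda>0$ and targets $\delta\ge0$ in $R^m$, and by a length $T$. Start with $z^0=0$. For $t=0,\dots,T-1$, put

$$e_j=\frac{\delta_j^2}{|z_j^t|+\delta_j},\qquad f^t=(z^t)^++e,\qquad g^t=(-z^t)^++e, \tag{2.1}$$

where $e_j=0$ if $\delta_j=0$. Solve the linear system

$$\tilde y=\hat M\tilde x+\hat q,\qquad \tilde x/\lambda+\lambda\tilde y=f^t+g^t. \tag{2.2}$$

It is nonsingular because $\hat M+\operatorname{diag}(\lambda^{-2})$ is positive definite. Let $z^{t+1}$ be the vector $w^t=\tilde x/\lambda-\lambda\tilde y$ with each entry rounded down to a multiple of $2^{-13}/m$. The result of the run is

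$$\bar x=\frac1T\sum_t\lambda f^t,\qquad \bar y=\frac1T\sum_t g^t/\lambda .$$

Fix an integer $b$ with $1\le b\le m$. Let $\sigma$ be the largest of $1,1/4,1/16,\dots$ with $\sigma^2\le b/m$, so that $\sigma>(b/m)^{1/2}/4$. Let $R$ be the least odd integer greater than $18\ln m$.

The procedure keeps vectors $X$ and $Y$, which are meant to be upper bounds on $x^*$ and $y^*$. A *verdict* on an index $j$ is one of the instructions "halve $X_j$" and "halve $Y_j$." A *guide* consists of a set $P$ of fewer than $b$ indices, a set $Z$ of at most $12b$ indices, and a verdict on each member of $Z$. There are $40L$ stages. For the present, suppose that $R$ guides are supplied for each stage.

Start with $X_j=Y_j=\Gamma^4$ for all $j$. A stage is as follows.

*Step (i).* Scale the problem:

$$\hat M=\operatorname{diag}(Y)^{-1}(M+\mu I)\operatorname{diag}(X),\qquad \hat q=q/Y.$$

*Step (ii).* Find weights. Start with $\lambda_j=1$ for all $j$. For $\rho=1/4,1/16,\dots,\sigma$ in turn (not at all if $\sigma=1$), make a run with the current $\lambda$, all targets equal to $\rho$, and length $16/\rho$. After each run, replace each $\lambda_j$ by the least power of 2 such that

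$$\lambda_j^2\ge\min\{1,\max(\rho^2,\bar x_j)\}/\rho. \tag{2.3}$$

*Step (iii).* Obtain verdicts. The *trial* of a set $S$ of at most $b$ indices is the run with the final weights of Step (ii), targets $1/32$ on $S$ and $0$ elsewhere, and length $4096/\sigma$. Its verdict on $j\in S$ is "halve $Y_j$" if $\bar x_j\ge\bar y_j$, and "halve $X_j$" otherwise. Each guide now gives a verdict on every index $j$: the listed one if $j\in Z$, and otherwise that of the trial of $P\cup\{j\}$.

*Step (iv).* For every $j$, carry out the verdict given by a majority of the $R$ guides.

After the last stage, put $J=\{j:X_j>Y_j\}$ and return the solution $x$ of

$$x_j=0\quad(j\notin J),\qquad ((M+\mu I)x+q)_j=0\quad(j\in J). \tag{2.4}$$

The product $X_jY_j$ is the same for all $j$ and is halved in each stage. Therefore $\hat M$ is a positive multiple of $\operatorname{diag}(X)(M+\mu I)\operatorname{diag}(X)$, and is monotone. The scaled problem has the solution

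$$\xi=x^*/X,\qquad \eta=y^*/Y.$$

Call the bounds *valid* if $\xi\le1$ and $\eta\le1$. When they are valid, call a verdict *safe* if carrying it out leaves them valid. Since $\xi_j\eta_j=0$, every index has a safe verdict. The quality of a set of weights is measured by

$$E(\lambda)=\sum_j\left(\xi_j^2/\lambda_j^2+\lambda_j^2\eta_j^2\right).$$

*Comment.* With unit weights, the argument below would need trials of length $m/b$, and the storage would again be $m^{1/2}$. The scaling used by interior point methods makes $\lambda_j^2$ proportional to $\bar x_j^2$. The choice (2.3) lies halfway between the two, and is the source of the gain.

**LEMMA 2.1.** *Suppose that a run and a number $\Delta$ satisfy $\|\delta\|^2\le\Delta$, $E(\lambda)\le4T\Delta$ and $\Delta/T\ge2^{-24}/m$. Then*

$$\bar x\cdot\eta+\xi\cdot\bar y\le3\Delta,\qquad\text{and}\qquad \bar x_j\bar y_j\ge\tfrac34\delta_j^2\quad\text{for all } j. \tag{2.5}$$

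*Proof.* If $\delta_j>0$ and $r=|z_j^t|/\delta_j$, then (2.1) gives

$$f_j^tg_j^t=\delta_j^2\left(1-r/(1+r)^2\right).$$

Thus $\frac34\delta_j^2\le f_j^tg_j^t\le\delta_j^2$, which is also true if $\delta_j=0$. The second part of (2.5) follows by the Cauchy-Schwarz inequality.

Put $f^*=\xi/\lambda$, $g^*=\lambda\eta$ and $z^*=f^*-g^*$. Let $D_t=\|z^t-z^*\|^2$ and $G_t=f^t\cdot g^*+f^*\cdot g^t\ge0$. Since $z^t=f^t-g^t$ and $f^*\cdot g^*=0$,

$$\|f^t+g^t-f^*-g^*\|^2=D_t+4(f^t-f^*)\cdot(g^t-g^*)\le D_t+4\|\delta\|^2-4G_t.$$

By (2.2), the left side also equals $\|w^t-z^*\|^2+4(\tilde x-\xi)\cdot(\tilde y-\eta)$. The last inner product is nonnegative because $\hat M$ is monotone. Hence

$$\|w^t-z^*\|^2\le D_t+4\|\delta\|^2-4G_t. \tag{2.6}$$

It is now shown by induction that

$$D_{t+1}\le D_t+8\Delta-4G_t\qquad(0\le t<T). \tag{2.7}$$

Note that $D_0=E(\lambda)\le4T\Delta$. If (2.7) holds at all earlier times, then $D_t\le4T\Delta+8t\Delta$, and (2.6) gives $\|w^t-z^*\|^2\le12T\Delta$. The rounding error has norm at most $2^{-13}m^{-1/2}\le\frac12(\Delta/T)^{1/2}$. It therefore increases the squared distance to $z^*$ by at most $\sqrt{12}\,\Delta+\Delta/4<4\Delta$. This proves (2.7).

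Summing (2.7) gives $4\sum_tG_t\le12T\Delta$. The average of the $G_t$ is $\bar x\cdot\eta+\xi\cdot\bar y$. ∎

**LEMMA 2.2.** *If the bounds are valid, the final weights of Step (ii) satisfy $E(\lambda)\le16\sigma m$.*

*Proof.* Validity and complementarity give $\xi_j+\eta_j\le1$. So the initial weights have $E\le m$, which is the bound $E\le16\rho m$ for $\rho=1$. It suffices to show that $E\le64\rho m$ before the run with target $\rho$ implies $E\le16\rho m$ after the update.

Take $\Delta=\rho^2m$, so that $4T\Delta=64\rho m$. Since $\rho>m^{-1/2}/4$, also $\Delta/T\ge2^{-10}m^{-1/2}$. Lemma 2.1 applies and gives

$$\bar x\cdot\eta+\xi\cdot\bar y\le3\rho^2m,\qquad 1/\bar x_j\le4\bar y_j/(3\rho^2).$$

By (2.3), the new weights satisfy $\min(1,\bar x_j)/\rho\le\lambda_j^2\le4(\bar x_j+\rho^2)/\rho$. Using $\xi_j^2\le\xi_j$ and $\eta_j^2\le\eta_j$,

$$\frac{\xi_j^2}{\lambda_j^2}\le\rho\xi_j\Big(1+\frac1{\bar x_j}\Big)\le\rho\xi_j+\frac{4\xi_j\bar y_j}{3\rho},\qquad \lambda_j^2\eta_j^2\le4\rho\eta_j+\frac{4\bar x_j\eta_j}{\rho}.$$

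Summing over $j$ gives $E\le4\rho m+(4/\rho)(3\rho^2m)=16\rho m$. ∎

**LEMMA 2.3.** *If the bounds are valid, the trial of any set of at most $b$ indices gives at most $b/4$ unsafe verdicts.*

*Proof.* Take $\Delta=b/1024\ge\|\delta\|^2$. By Lemma 2.2 and the inequality $\sigma^2m\le b$,

$$E(\lambda)\le16\sigma m\le16b/\sigma=4T\Delta.$$

Also $\Delta/T=2^{-22}b\sigma\ge2^{-24}m^{-1/2}$, so Lemma 2.1 applies. For each $j$ in the set, it shows that the larger of $\bar x_j$ and $\bar y_j$ is at least $\sqrt3/64$.

If the verdict "halve $Y_j$" is given and is unsafe, then $\bar x_j\ge\sqrt3/64$ and $\eta_j>1/2$. If "halve $X_j$" is given and is unsafe, then $\bar y_j\ge\sqrt3/64$ and $\xi_j>1/2$. Each unsafe verdict thus contributes at least $\sqrt3/128$ to $\bar x\cdot\eta+\xi\cdot\bar y$. This is a sum of nonnegative terms and is at most $3b/1024$. The number of unsafe verdicts is therefore at most $\sqrt3\,b/8<b/4$. ∎

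Lemma 2.3 says nothing about any particular index. It does hold for every set, however. An index is therefore likely to receive a safe verdict when it is tried together with others drawn from the same distribution.

**LEMMA 2.4.** *If the bounds are valid, there are $R$ guides whose majority verdict is safe on every index.*

*Proof.* Let $\nu$ be any probability distribution on the indices. It is first shown that some guide is unsafe only on a set of $\nu$-probability at most $1/3$.

Put $Z=\{j:\nu_j>1/(12b)\}$, which has fewer than $12b$ members, and list a safe verdict on each. Draw $j_1,\dots,j_b$ independently from $\nu$. Call position $r$ *bad* if $j_r\notin Z$ and the trial of the set $\{j_1,\dots,j_b\}$ gives an unsafe verdict on $j_r$.

By Lemma 2.3, at most $b/4$ bad positions hold an index that was drawn only once. For each $r$, the probability that $j_r$ lies outside $Z$ and equals another draw is at most $(b-1)/(12b)$. So the expected number of bad positions is at most $b/4+b/12=b/3$.

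The trial depends only on the set drawn. By symmetry, position $b$ is therefore bad with probability at most $1/3$. Hence there are fixed values of $j_1,\dots,j_{b-1}$ for which it is bad with probability at most $1/3$ over $j_b$. The guide with $P=\{j_1,\dots,j_{b-1}\}$ is as required.

There are finitely many guides and indices, and $\nu$ was arbitrary. By the minimax theorem, there is a distribution on guides under which each index receives an unsafe verdict with probability at most $1/3$. Draw $R$ guides independently from it. By Hoeffding's inequality, the majority verdict on a given index is unsafe with probability at most $e^{-R/18}<1/m$. With positive probability it is safe on all $m$ indices. ∎

**THEOREM 2.1.** *Under Assumption A, for each $b$ with $1\le b\le m$ there is a choice of guides, of total length $O(bL\log^2(2m))$ bits, for which the procedure returns a $2^{-L}$-solution of* (1.2). *For any choice of guides, the procedure consists of $O(L(m/b)^{1/2})$ rounds, in each of which at most $Rm$ linear systems are solved independently.*

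*Proof.* There are $40LR$ guides, each of length $O(b\log(2m))$. The runs of Step (ii) have total length less than $22/\sigma$. The trials of Step (iii) number at most $Rm$ and can be carried out side by side in $4096/\sigma$ rounds. This proves the counts.

The initial bounds are valid by (1.4). Choose the guides stage by stage according to Lemma 2.4, so that the bounds remain valid. At the end $X_jY_j=\Gamma^82^{-40L}=\Gamma^{-32}$. Consequently $y_j^*\le\Gamma^{-16}$ for $j\in J$, and $x_j^*\le\Gamma^{-16}$ for $j\notin J$.

System (2.4) is nonsingular because $M+\mu I$ is positive definite. Put $d=x-x^*$ and $h=(M+\mu I)d$. By (2.4), $|d_j|\le\Gamma^{-16}$ for $j\notin J$ and $|h_j|\le\Gamma^{-16}$ for $j\in J$. Thus

$$\mu\|d\|^2\le d\cdot h\le\Gamma^{-16}m^{1/2}(\|d\|+\|h\|)\le\Gamma^{-13}\|d\|,$$

and so $\|d\|\le\Gamma^{-7}$. The vector $y=Mx+q$ satisfies $y-y^*=Md-\mu x^*$, whence $\|y-y^*\|\le2\Gamma^{-5}$. All entries of $x$ and $y$ are therefore at least $-\Gamma^{-1}$. Finally, by (1.4),

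$$x\cdot y=x\cdot(y-y^*)+d\cdot y^*\le4\Gamma^{-4}+\Gamma^{-3}\le\Gamma^{-1}.\qquad∎$$

The main result removes the supposition that guides are supplied.

**THEOREM 2.2.** *Under Assumption A, a deterministic algorithm finds a $2^{-L}$-solution of* (1.2) *using*

$$O\big(m^{1/3}L\log^2(mL)\big)$$

*bits of storage.*

*Proof.* Take $b=\lceil m^{1/3}\rceil$. By Theorem 2.1, a complete choice of guides fits in the stated storage, and the number of rounds is $O(m^{1/3}L)$. It remains to evaluate the procedure without storing its vectors, and to find suitable guides.

(i) *The iterates have $O(L)$-bit entries, whatever the guides.*

The entries of $X$ and $Y$ are powers of 2 between $2^{-36L}$ and $2^{4L}$. The weights are powers of 2 with $\sigma\le\lambda_j^2\le4/\sigma$. Thus the scaled data have $O(L)$ bits, and $\|z^*\|\le2^{O(L)}$ in every run.

The derivation of (2.6) used neither the validity of the bounds nor the hypotheses on $\Delta$. It shows that $\|z^t-z^*\|$ increases by at most $2\|\delta\|+1$ per step. Since $T=O(m^{1/2})$, it follows that $\|z^t\|\le2^{O(L)}$. The entries of $z^t$ are multiples of $2^{-13}/m$, so they have $O(L)$ bits.

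(ii) *With the guides in core, any bit of the returned vector can be computed in the stated storage.*

Let the *record* after a round consist of the counters, the vectors $X$, $Y$ and $\lambda$, and all iterates $z^t$ of the runs in progress. By part (i), its length is polynomial in $mL$. The next record is obtained from this record, the data and the guides by a bounded number of layers of the operations in (F2). This includes the rounds in which averages, weights and majorities are formed, and the final solution of (2.4). Each bit of the next record can therefore be computed with $O(\log^2(mL))$ bits of work space, given access to the bits of the present record.

No record is stored. Instead, each round has its own work space. When it needs a bit of the preceding record, it writes down the position of that bit and has the preceding round compute it afresh. At most one computation per round is suspended at any time. The total storage is the number of rounds times $O(\log^2(mL))$.

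(iii) *Suitable guides can be found in the same storage.*

Go through all choices of guides in lexicographic order, reusing the same storage. For each choice, test exactly whether the returned vector is a $2^{-L}$-solution. By (F2), this test amounts to one more round. By Theorem 2.1, some choice passes. For the first choice that passes, recompute the vector bit by bit and write it out. ∎

**COROLLARY 2.1.** *Let the LP* (1.1), *with arbitrary $A$, $\alpha$ and $c$, have $m$ rows and columns in all and $L$-bit entries, where $L\ge\log_2(2m)$. Suppose it has an optimal primal-dual pair of norm at most $2^L$. Then $O(m^{1/3}L\log^2(mL))$ bits of storage suffice to find primal and dual vectors that violate no constraint by more than $2^{-L}$, and whose objective values are within $2^{-L}$ of the optimum.*

*Proof.* Apply Theorem 2.2 to (1.3) with $7L$ in place of $L$. This gives an $\epsilon$-solution $(v,u)$ with $\epsilon=\Gamma^{-7}$, where still $\Gamma=2^L$. Let $x^\circ=(v^\circ,u^\circ)$ be the optimal pair and $V$ the optimal value. Then

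$$V-\alpha\cdot v=u^\circ\cdot(c-Av)+v\cdot(A^Tu^\circ-\alpha),$$

$$c\cdot u-V=u\cdot(c-Av^\circ)+v^\circ\cdot(A^Tu-\alpha).$$

Each of these is at least $-\epsilon(\|x^\circ\|_1+\|y^\circ\|_1)$, and their sum is at most $\epsilon$. By (1.4), each has absolute value at most $\epsilon(1+\|x^\circ\|_1+\|y^\circ\|_1)\le\epsilon\Gamma^6=2^{-L}$. ∎

**COROLLARY 2.2.** *Let an MDP have costs in $[0,1]$. Suppose the costs, transition probabilities and discount factor are $L$-bit numbers, where $L\ge\log_2(4NK)$. Then $O((NK)^{1/3}L\log^2(NKL))$ bits of storage suffice to write out a vector within $2^{-L}$ of $\bar v$ at every state, and a stationary policy whose cost is within $2^{-L}$ of $\bar v$ at every state.*

*Proof.* Put $H=1/(1-\beta)\le2^L$. The LP (1.1) has $m=N+NK$. Its solution satisfies $0\le\bar v\le H$. The discounted state-action frequencies of an optimal policy, summed over all initial states, form an optimal dual solution with total $NH$. Corollary 2.1 thus applies with $5L$ in place of $L$.

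With $\epsilon=2^{-5L}$, it gives $v$ such that $Av\le c+\epsilon$ and $\sum_i(\bar v(i)-v(i))\le\epsilon$. The rows of an optimal policy in the first inequality imply $v\le\bar v+\epsilon H$. Together with the second, this gives $\|v-\bar v\|_\infty\le NH\epsilon$.

In one more round, choose at each state the first action that minimizes $c(i,k)+\beta\sum_jp(i,j{:}k)v(j)$. Evaluated at $\bar v$, the chosen action exceeds $\bar v(i)$ by at most $2NH\epsilon$. The cost of this policy therefore exceeds $\bar v$ by at most $2NH^2\epsilon\le2^{-L}$. ∎

## 3. CONCLUSION

Consider an MDP with a bounded number of actions and data of $O(\log N)$ bits, which allows a horizon polynomial in $N$. It can be solved to inverse polynomial accuracy with $O(N^{1/3}\log^3N)$ bits of storage. This is far less than is needed to hold the answer, and less than the square root that follows from interior point methods. The same exponent holds for all LPs and monotone complementarity problems satisfying Assumption A.

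The bound is linear in $L$, so it is of most interest when $L$ is small. An exact solution may require $L$ of order $m$ or more, and no sublinear bound is claimed for that case.

Some power of $m$ is probably unavoidable. Every polynomial time problem has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time (Goldwasser et al. [2015]). The configurations of such a verifier form an MDP of polynomial size. Storage $m^{o(1)}$ for $L=O(\log m)$ would therefore give subpolynomial storage for every polynomial time problem.

Three questions remain open: whether the exponent $1/3$ can be lowered, whether $NK$ can be replaced by $N$ when there are many actions, and how much of the saving can be had in polynomial time.
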